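# Label-Efficient Online Learning of Sparse Halfspaces against an Adaptive Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online active learning of $s$-sparse homogeneous halfspaces in $\mathbb R^d$. Shen (2021) showed that $\tilde O(s)$ labels and $\tilde O(s/\epsilon)$ samples suffice when the stream is i.i.d., the marginal is isotropic log-concave, and labels are wrong with probability $O(\epsilon)$. We obtain these bounds, with fewer logarithmic factors and $O(d)$-time updates, against an adversary who watches the learner, picks a new isotropic log-concave marginal in every round, and picks each label after seeing the instance. Knowing nothing about the noise, the learner requests $\tilde O(s)$ labels in $T$ rounds and makes $O(L)+\tilde O(s)$ mistakes, where $L$ is the number made by the best sparse halfspace in hindsight.

If the adversary may also replace an $\eta=O(\epsilon)$ fraction of the instances, a polynomial-time variant uses $\tilde O(s)$ labels and $\tilde O(s/\epsilon+s^2\eta^2/\epsilon^3)$ samples. The previous attribute-efficient bound, for a batch algorithm, was $\tilde O(s^2/\epsilon)$. We prove a matching lower bound for low-degree tests when $d\ge s^2$. Finally, under label noise, the approximation factor can be lowered to $1+\gamma$ in expectation with $(s\log (dT))^{O_\gamma(1)}$ labels. Throughout, $\tilde O$ hides factors polylogarithmic in $d,T,1/\epsilon,1/\delta$.

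## 1 Introduction

An active learner pays only for the labels it asks for, and an online learner handles each example once, as it arrives. Together they suit tasks such as spam and fraud detection, where the stream is long and annotation is slow. In these tasks the source of the noise can often observe the learner and react to it.

For halfspaces under isotropic log-concave marginals, Awasthi, Balcan and Long [ABL17] achieved error $\epsilon$ in polynomial time at noise rate $\Omega(\epsilon)$. Zhang [Zha18] made this attribute-efficient, and Shen [She21] made it online. Shen's theorem assumes i.i.d. examples on which some $s$-sparse halfspace has error at most $c_0\epsilon$. His learner solves a convex program per update and uses about $s\log d\log^3\frac d{\epsilon\delta}$ labels and $\frac s\epsilon\log^4\frac d\delta$ samples. When instances can be corrupted too, Shen and Zhang [SZ21] gave a batch algorithm with $\tilde O(s^2/\epsilon)$ samples.

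The adversary in [She21] commits to one distribution before learning begins, and the guarantee depends on this. A reacting adversary can flip exactly the $\tilde O(s)$ labels that will be queried, and so make the learner converge to the opposite halfspace. This raises a question: *can an efficient online learner keep the same label and sample complexity when the adversary adapts the marginals, the labels, and some of the instances?*

**Table 1.** Polynomial-time learners for sparse halfspaces under isotropic log-concave marginals, at constant confidence. All tolerate total noise $\Omega(\epsilon)$, and $\eta$ is the rate of instance corruption.

| Work | Online? | Adaptive marginals? | Noise | Labels | Samples |
|---|---|---|---|---|---|
| [Zha18] | no | no | labels, i.i.d. | $\tilde O(s)$ | $\tilde O(s/\epsilon)$ |
| [She21] | yes | no | labels, i.i.d. | $\tilde O(s)$ | $\tilde O(s/\epsilon)$ |
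| [SZ21] | no | no | whole examples, in random rounds | $\tilde O(s)$ | $\tilde O(s^2/\epsilon)$ |
| **This work** | yes | yes | labels, in chosen rounds | $\tilde O(s)$ | $\tilde O(s/\epsilon)$ |
| **This work** | yes | yes | whole examples, in chosen rounds | $\tilde O(s)$ | $\tilde O(s/\epsilon+s^2\eta^2/\epsilon^3)$ |

### 1.1 Main results

Let $\mathcal C$ be the set of $s$-sparse unit vectors. We make a single assumption.

**Assumption 1.** Each round $t=1,\dots,T$ proceeds as follows.

1. The adversary, knowing the whole past including the learner's past coins, picks an isotropic log-concave distribution. A point $\tilde x_t$ is drawn from it.
2. Having seen $\tilde x_t$, the adversary picks any $(x_t,y_t)\in\mathbb R^d\times\{\pm1\}$.
3. The learner sees $x_t$, predicts its label, and decides whether to query $y_t$. It may use fresh coins.

A round is *replaced* if $x_t\ne\tilde x_t$. It is *bad* for $u$ if it is replaced or $y_t\ne\operatorname{sign}(u\cdot x_t)$. Let $N_t$ and $L_t(u)$ count the replaced and the bad rounds up to time $t$. The learner is given neither count.

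**Theorem 1 (Informal).** Suppose no round is replaced. An online learner with $O(d)$-time updates queries $\tilde O(s)$ labels and makes $O(\min_{u\in\mathcal C}L_T(u))+\tilde O(s)$ mistakes. At every time $t$, its hypothesis lies in $\mathcal C$ and is within distance $(O(L_t(u))+\tilde O(s))/t$ of every $u\in\mathcal C$.

On an i.i.d. stream of length $\tilde O(s/\epsilon)$, this gives the main theorem of [She21], with better label and sample bounds (Corollary 6).

**Theorem 2 (Informal).** When rounds may be replaced, a polynomial-time online learner queries $\tilde O(s)$ labels and makes
$$O\big(\min_{u\in\mathcal C}L_T(u)\big)+\tilde O\big(s+\min\{(sN_T)^{2/3},\sqrt{dN_T}\}\big)$$
mistakes. It PAC learns from $\tilde O(s/\epsilon+s^2\eta^2/\epsilon^3)$ samples. For $d\ge s^2$, low-degree tests cannot improve on the second term.

Thus the sample complexity $\tilde O(s/\epsilon)$ survives up to $\eta=\epsilon/\sqrt s$, and the quadratic bound of [SZ21] is reached only when $\eta$ is of order $\epsilon$.

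**Theorem 3 (Informal).** Suppose no round is replaced, and fix $\gamma>0$. A polynomial-time online learner makes at most $(1+\gamma)L_T(u)+\operatorname{poly}(s,\log (dT))$ mistakes and queries $\operatorname{poly}(s,\log (dT))$ labels, both in expectation.

### 1.2 Overview of our techniques

**1) Measuring the scale.** Margin-based learners [BBZ07, ABL17, She21] shrink a band around their hypothesis on a fixed schedule. An adaptive adversary can spoil one short early phase, and later steps are then too small to repair the damage. We instead estimate the distance to the target in every phase, as the width of the widest band in which the hypothesis errs often. To inflate this estimate to $r$ in $n$ rounds, the adversary must corrupt about $nr$ of them. So each phase either contracts the distance or does damage proportional to the corruption spent in it. That damage then decays geometrically.

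**2) Random queries and a projection-free step.** We query a random subsample of the band, so the adversary cannot aim at the queries. Each phase takes one averaged Perceptron step followed by hard thresholding, much as in binary iterative hard thresholding [JLBB13]. Keeping a large constant multiple of $s$ coordinates makes thresholding nearly non-expansive [SL18].

**3) An outlier filter that decides on arrival.** Corrupted instances are usually controlled by reweighting a batch until its variance is small [KLS09, ABL17, SZ21]. We let a no-regret algorithm search for a direction of large variance among the accepted points, and reject a new point if it is large in the current direction. The regret bound then limits the variance for every input sequence. We never need the sparse empirical covariance to converge, which is what costs $s^2$ samples in [SZ21].

### 1.3 Related works

Random label queries against an adversary appear in label-efficient prediction [CLS05]. Letting the effect of corruption decay across epochs is an idea from corrupted bandits [GKT19]. Chen, Du and Jamieson [CDJ21] brought it to active learning of general classes. Their algorithm is not computationally efficient, and its label bound grows linearly with the corruption.

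For smoothed online learning of halfspaces, Block and Simchowitz [BS22] obtain logarithmic regret without noise and polynomial regret with corrupted labels. Recent algorithms for adversarial labels [BH26, VBRS26] call an optimization oracle. All of these observe every label. Zheng [Zhe26] extends constant-factor agnostic learning to affine halfspaces, in the passive i.i.d. setting.

Our filter uses the semidefinite relaxation of sparse PCA, as does [SZ21]. Regret minimization was used for offline outlier filtering in [HLZ20]. Our lower bound follows the moment-matching method of [DKS17], and an analogous tradeoff for robust sparse mean estimation appears in [BB20]. Theorem 3 builds on Daniely's combination [Dan15] of localization with polynomial regression [KKMS08].

**Roadmap.** Section 2 fixes notation and Section 3 describes the algorithm. Section 4 states the guarantees and reduces the main one to a single phase. Section 5 concludes, and the appendices contain the remaining proofs.

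## 2 Preliminaries

Assume $d\ge2$, $T\ge3$ and $\epsilon,\delta\le1/2$, and set $\operatorname{sign}(0)=1$. The operator $\mathcal H_k$ keeps $k$ entries of largest magnitude, and $\mathcal P_k(z)=\mathcal H_k(z)/\|\mathcal H_k(z)\|$. Let $\|z\|_{(k)}$ be the maximum of $v\cdot z$ over $k$-sparse unit vectors $v$. Matrix $\ell_p$-norms are entrywise. Let $\mathrm{DIS}(w,u)=\{x:\operatorname{sign}(w\cdot x)\ne\operatorname{sign}(u\cdot x)\}$.

The learner has a *plain* mode, for streams without replacement, and a *robust* mode. Put $\ell=\log(\delta^{-1}\log T)$, $\ell_d=\log(2d)$, and
$$m=\begin{cases}s\log(ed/s)+\ell&\text{(plain)},\\ s\ell_d^2(\ell_d+\ell)&\text{(robust)},\end{cases}\qquad J=\log(2+T/m),$$
$$\Gamma(N)=\min\big\{(s^2N^2\ell_d^5)^{1/3},\ (dN\ell_d^3)^{1/2}\big\}.$$

Log-concavity enters only through the following standard facts, proved in Appendix D.

**Lemma 4.** There are absolute constants $0<c_1\le1\le C_1$ with the following property. Let $x$ be isotropic log-concave, let $w,u,v$ be unit vectors, and let $b>0$. Put $I=\mathbf 1\{|w\cdot x|\le b\}$ and $\theta=\|w-u\|$. Then:

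1. $\mathbb EI\le2b$, $\ \mathbb Ee^{|v\cdot x|/C_1}\le C_1$, and $\mathbb E[Ie^{|v\cdot x|/C_1}]\le C_1b$. Hence $\mathbb E[I|v\cdot x|^i]\le i!\,C_1^{i+1}b$.
2. If $b\le1$ and $v\perp w$, then $\mathbb E[I|v\cdot x|]\ge c_1b$.
3. $c_1\theta\le\Pr(\mathrm{DIS}(w,u))\le C_1\theta$, and $\Pr(\mathrm{DIS}(w,u),I=1)\ge c_1\min\{b,\theta\}$.
4. $\Pr(\mathrm{DIS}(w,u),I=0)\le C_1\theta^2/b$.

In particular, $\Pr(\|x\|_\infty>R')\le1/T$ for $R':=C_1\log(C_1dT)$.

## 3 Main Algorithm

The algorithm runs in phases of geometrically growing length. In each phase, LOCATE finds a scale and REFINE takes a step at that scale. No initialization is needed. The absolute constants $\beta,\lambda,\rho\in(0,1)$ and $\kappa,C_0\ge1$, and the sparsity level $k=O(s)$, are fixed in Appendix A. All query coins are independent.

**Algorithm 1 (Main).** Let $w_0=(1,0,\dots,0)$. Phase $j=0,1,\dots$ has $2n_j$ rounds, where $n_j=\lceil m\rho^{-j/2}\rceil$.

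1. Predict with the halfspace $\mathcal P_s(w_j)$ throughout the phase.
2. In the first half, run LOCATE$(w_j,n_j)$.
3. If it returns a scale $r$, use the second half to compute $w_{j+1}=$ REFINE$(w_j,r,n_j)$. Otherwise set $w_{j+1}=-w_j$ on *flip* and $w_{j+1}=w_j$ on *stay*.

**Algorithm 2 (LOCATE$(w,n)$).** Steps 1 and 2 run in parallel on the same $n$ rounds.

1. For each power of two $b\in[m/n,1]$, consider the first $\lfloor4nb\rfloor$ rounds with $|w\cdot x_t|\le b$. Query each with probability $q_b=\min\{1,C_0\ell/(nb)\}$. Let $\hat Z_b$ be $1/q_b$ times the number of these queries with $y_t\ne\operatorname{sign}(w\cdot x_t)$.
2. Form $\hat Z$ in the same way from all $n$ rounds, with query probability $q_1$.
3. If $\hat Z\ge(1-c_1/8)n$, return *flip*. Otherwise return the largest $b$ with $\hat Z_b\ge c_1nb/4$, or *stay* if there is none.

**Algorithm 3 (REFINE$(w,r,n)$).** Let $b=\beta r$ and $q=\min\{1,C_0m/(nb)\}$.

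1. In each of $n$ rounds, *accept* $x_t$ if $|w\cdot x_t|\le b$, fewer than $\lfloor4nb\rfloor$ points have been accepted, and, in robust mode, $x_t$ passes the filter below.
2. Query each accepted point with probability $q$. Let $\hat G=q^{-1}\sum y_tx_t$, summed over these queries.
3. Let $g=(\hat G-(\hat G\cdot w)w)/(nb)$ and $w^+=\mathcal P_k(w+\lambda rg)$.
4. Return $w^+$ if $\|w^+-w\|\le8r$, and $w$ otherwise.

**The filter.** Let $\Sigma_t$ be the sum of $xx^\top$ over the points accepted earlier in this call. Let $R=\kappa\ell_d$ and $\alpha=kR^{-2}\sqrt{\ell_d/(nb)}$, and define $p$ by $p/(p-1)=2\ell_d$. With $\mathcal M=\{H\succeq0:\operatorname{tr}H\le1,\ \|H\|_1\le3k\}$, put
$$H_t'=\arg\max_{H\in\mathcal M}\Big\{\langle H,\Sigma_t\rangle-\frac{\|H\|_p^2}{2\alpha(p-1)}\Big\},\qquad H_t''=\frac{\exp(\Sigma_t/(dR^2))}{\operatorname{tr}\exp(\Sigma_t/(dR^2))}.$$
The point $x_t$ passes if $\|x_t\|_\infty\le R$ and $x_t^\top(H_t'+H_t'')x_t\le\kappa$.

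The plain mode stores $O(d+J)$ numbers. It spends time $O(s+J)$ per round, plus $O(d)$ per query and per phase. The robust mode also maintains $d\times d$ matrices and solves a convex program per accepted point, in polynomial time. Neither mode stores examples.

## 4 Performance Guarantee

Let $\tilde u_t\in\mathcal C$ be the hypothesis used in round $t$.

**Theorem 5 (Main result).** Suppose Assumption 1 holds, with $N_T=0$ if the plain mode is used. For each $u\in\mathcal C$, with probability at least $1-\delta$:

1. For all $t\le T$, $\ \|\tilde u_t-u\|=O\big((L_t(u)+m+\Gamma(N_t))/t\big)$.
2. The number of mistakes is $O\big(L_T(u)+Jm+J\,\Gamma(N_T)\big)$.
3. The number of labels is $O(Jm+J^2\ell)$.

With the same probability, parts 1 and 2 hold for all $u\in\mathcal C$ simultaneously if $m$ is replaced in those bounds by $m+s\log(dT)$.

**Remark (Random queries are necessary).** Suppose a learner's queries are determined by the past and $x_t$, as in [She21], and it makes at most $Q$ of them. Label the queried rounds by $u$. Label the other rounds either all by $u$ or all by $-u$. The learner sees the same data in both cases, although $L_T(u)=0$ in the first and $L_T(-u)\le Q$ in the second. In one of them it makes at least $(T-Q)/2$ mistakes in expectation.

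**Corollary 6 (PAC learning).** Let examples be drawn i.i.d. from a distribution $D$ with isotropic log-concave marginal, and let $u\in\mathcal C$ have error at most $\nu$. An adversary may replace each example after seeing it, with probability at most $\eta$ given the earlier rounds. There is an absolute constant $c_0\in(0,1)$ such that, if $\nu+\eta\le c_0\epsilon$, then $\Pr_D(\mathrm{DIS}(\tilde u_T,u))\le\epsilon$ with probability $1-\delta$, at the following costs. Here $\ell=O(\log\frac1\delta+\log\log\frac d\epsilon)$.

- If $\eta=0$, the plain mode uses $T=O\big((s\log\frac{ed}s+\ell)/\epsilon\big)$ samples and $O\big(s\log\frac{ed}s\log\frac1\epsilon+\ell\log^2\frac1\epsilon\big)$ labels.
- In general, the robust mode uses $O\big(m\log\frac d\epsilon+\ell\log^2\frac d\epsilon\big)$ labels, and its number of samples is
$$T=O\Big(\frac m\epsilon+\min\Big\{\frac{s^2\eta^2\ell_d^5}{\epsilon^3},\ \frac{d\eta\ell_d^3}{\epsilon^2}\Big\}\Big).$$

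*Proof.* By Lemma 13, with probability $1-\delta/2$ we have $L_T(u)\le2(\nu+\eta)T+O(\ell)$ and $N_T\le2\eta T+O(\ell)$. The function $\Gamma$ is concave, hence subadditive, and $\Gamma(\ell)=O(m)$ in robust mode. Theorem 5 with confidence $\delta/2$ and Lemma 4 therefore bound the disagreement by $O(\nu+\eta+(m+\Gamma(\eta T))/T)$. This is at most $\epsilon$ for the stated $T$. The label bounds follow from part 3. ∎

A term $\Omega(s/\epsilon)$ is necessary even without noise [Lon95]. We give evidence that efficient learners also need the term $s^2\eta^2/\epsilon^3$. A *degree-$\Delta$ test* is a polynomial of total degree at most $\Delta$ in coordinates $2,\dots,d$ of $T$ instances. Its coefficients may be any square-integrable functions of the first coordinates and the labels.

**Theorem 7.** There is an absolute constant $c>0$ with the following property. Let $s\ge2$, $d\ge s^2$, $\epsilon\le c$ and $\epsilon\sqrt{\Delta/(cs)}\le\eta\le c_0\epsilon/2$. There are a distribution $Q$ and a random distribution $P_v$ of corrupted examples, allowed by Corollary 6, such that:

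1. Any learner meeting the conclusion of Corollary 6 distinguishes $P_v$ from $Q$ using $O(1/\epsilon)$ extra examples.
2. If $T\le cs^2\eta^2/(\Delta^2\epsilon^3)$, every degree-$\Delta$ test $f$ satisfies $|\mathbb E_v\mathbb E_{P_v^T}f-\mathbb E_{Q^T}f|\le\frac1{10}\sqrt{\operatorname{Var}_{Q^T}f}$.

This is a lower bound for low-degree tests, not for all polynomial-time algorithms. It is proved in Appendix B.

### 4.1 Implications to agnostic learning

Let $\mathrm{OPT}$ be the least error in $\mathcal C$. Algorithm 1 does not use $\nu$, so on i.i.d. data the proof of Corollary 6 gives error $O(\mathrm{OPT})+\epsilon$ at any noise level. Appendix C brings the constant arbitrarily close to one.

**Theorem 8.** For every $\gamma\in(0,1)$ there are $K=K(\gamma)$ and a randomized online learner with the following guarantee. Under Assumption 1 with $N_T=0$, for every $u\in\mathcal C$, the expected number of mistakes is at most
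$$(1+\gamma)\,\mathbb EL_T(u)+O_\gamma\big((s\log(dT))^K\big).$$
The expected number of labels is $O_\gamma((s\log(dT))^K)$, and the time per round is $O_\gamma((d\log T)^K)$.

On i.i.d. data, take the predictor of a uniformly random round. For $T=\epsilon^{-1}(s\log\frac d\epsilon)^{O_\gamma(1)}$ it has expected error at most $(1+\gamma)\mathrm{OPT}+\epsilon$, after $(s\log\frac d\epsilon)^{O_\gamma(1)}$ labels. Choosing $\gamma=\epsilon$ gives an online learner with expected error $\mathrm{OPT}+2\epsilon$, a goal proposed in [She21]. This predictor is randomized and is not a halfspace.

### 4.2 Proof of Theorem 5

Fix a finite set $\mathcal U\subset\mathcal C$ and let $A=m+\log|\mathcal U|$. For $u\in\mathcal U$, let $L^{(j)}$ and $N^{(j)}$ count the bad and the replaced rounds of phase $j$. Put
$$\theta_j=\|w_j-u\|,\qquad B_j=L^{(j)}+A+\Gamma(N^{(j)}).$$
The following is proved in Appendix A.

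**Proposition 9.** With probability $1-\delta/2$, the following holds for all $u\in\mathcal U$. Every completed phase satisfies $\theta_{j+1}\le\rho\theta_j+O(B_j/n_j)$, and every phase has at most $L^{(j)}+O(n_j\theta_j+A)$ mistakes.

*Proof of Theorem 5.* There are $O(J)$ phases, each with $O(J)$ scales. Take $\mathcal U=\{u\}$ and let $\psi_j=m\rho^{-j/2}\theta_j$. Then $\psi_0\le2m$, $\ n_j\theta_j\le2\psi_j$, and $\psi_{j+1}\le\sqrt\rho\,\psi_j+O(B_j)$. Unrolling the recursion gives
$$\psi_j=O\big(m+\max_{i<j}B_i\big),\qquad\sum_jn_j\theta_j=O\Big(\sum_jB_j\Big).\tag{4.1}$$
A round $t$ in phase $j$ has $t=O(m\rho^{-j/2})$, and $\|\tilde u_t-u\|\le4\theta_j$ by Lemma 14. So the first bound in (4.1) gives part 1, and the second gives part 2.

Because of the quotas $\lfloor4nb\rfloor$, the query probabilities in a phase always sum to $O(m+J\ell)$. Lemma 13 gives part 3 with probability $1-\delta/4$.

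For the uniform statement, let $\mathcal U$ be a union of $(TR'\sqrt s)^{-1}$-nets of the unit spheres on all supports of size $s$. Then $\log|\mathcal U|=O(s\log(dT))$. If $u'$ is the net point of $u$ on the same support, the two classify $\tilde x_t$ alike unless $\|\tilde x_t\|_\infty>R'$ or $|u'\cdot\tilde x_t|\le1/T$. This exception has conditional probability at most $3/T$. By Lemma 13, with probability $1-\delta/4$ it occurs $O(A)$ times for every $u'\in\mathcal U$. Hence $L_t(u')\le L_t(u)+O(A)$ for all $t$ and $u$, and the bounds for $u'$ transfer to $u$. ∎

## 5 Conclusion and Future Works

Sparse halfspaces can be learned online from $\tilde O(s)$ labels without independence, a fixed marginal, or a known noise level. Corrupted instances increase the number of unlabeled samples, by an amount that is tight for low-degree tests when $d\ge s^2$.

Several questions remain. Our adversary does not see future draws, and the analysis of the filter uses this. The filter needs $d^2$ memory, and we do not know the right tradeoff for $d<s^2$. It would also be useful to bound $K(\gamma)$ sharply and to extend Theorem 8 to replaced instances.

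## A Proof Details

**Constants.** We make no attempt to optimize them. Set
$$\zeta=\frac{c_1}{100},\quad c_2=\frac{c_1}{20C_1},\quad C_2=\frac{32C_1}{c_1},\quad C_3=5C_1^2,\quad\beta=\frac{c_1c_2}{32C_2},\quad\lambda=\frac{c_1c_2}{4C_2C_3^2},$$
$$c_3=\lambda c_1c_2/64,\qquad\rho=1-c_3,\qquad k=\min\{d,\ s+\lceil s/c_3^2\rceil\}.$$
Then choose $\tau,\kappa,C_0,C_*$ sufficiently large, in this order. The constants $\tau$ and $C_*$ occur only in the analysis. In Sections A.1–A.3, constants hidden in $O(\cdot)$ do not depend on $C_*$.

**Probability.** Every concentration estimate below applies Lemma 13 conditionally on the start of a phase or half-phase. We take the parameter $a$ of that lemma to be a large multiple of $\ell$, plus the logarithm of the number of directions or comparators involved. Estimates of sampling error do not involve $u$. All other estimates have $a=O(A)$. There are $O(J^2)$ families of estimates and $J=O(\log T)$, so all hold together with probability $1-\delta/2$. We work on this event.

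Fix a phase and $u\in\mathcal U$, and drop the index $j$. The hypothesis $n\theta\ge C_*B$ below is never conditioned on. It is used only afterwards, to absorb error terms.

### A.1 Analysis of LOCATE

Let $\bar\theta=\|w+u\|$.

**Lemma 10.**

1. If LOCATE returns $r$, then $r\le C_2\theta/2+O(B/n)$. If it returns *flip*, then $1\le C_2\theta/2+O(B/n)$.
2. Suppose $n\theta\ge C_*B$. Then either it returns *flip* and $\bar\theta\le\theta/3$, or it returns $r\in[\theta/4,C_2\theta]$ and $\bar\theta\ge c_2$.

*Proof.* Let $Z_b$ and $Z$ be the values that $\hat Z_b$ and $\hat Z$ would take on the same sequence with query probability one. If $q_b<1$, apply Lemma 13 to the centered coins, revealing each example before its coin, with $K=1$ and $\mu=4nbq_b=4C_0\ell$. For large $C_0$,
$$|\hat Z_b-Z_b|\le\zeta nb,\qquad|\hat Z-Z|\le\zeta n.\tag{A.1}$$
The count $Z$ is within $L$ of the number of draws $\tilde x_t$ in $\mathrm{DIS}(w,u)$. Up to a null set, the complement of this region is $\mathrm{DIS}(-w,u)$. By Lemmas 4(3) and 13,
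$$Z\le2C_1n\theta+O(B),\qquad\tfrac12c_1n\bar\theta-O(B)\le n-Z\le2C_1n\bar\theta+O(B).\tag{A.2}$$
If $r$ is returned, then $c_1nr/8\le Z_r\le Z$. If *flip* is returned, then $n/2\le Z$. Part 1 follows.

For part 2, each $O(B)$ term is at most $\zeta n\theta/4\le\zeta n$. On *flip*, (A.1) and (A.2) give $c_1\bar\theta/2\le c_1/8+2\zeta$. So $\bar\theta\le1/2$ and $\theta\ge3/2$.

Otherwise they give $2C_1\bar\theta\ge c_1/8-2\zeta$, so $\bar\theta\ge c_2$. Let $b$ be the power of two in $(\theta/4,\theta/2]$. It lies in $[m/n,1]$. At most $3nb+O(B)\le4nb$ instances fall in its band, so the quota excludes none of them. Lemmas 4(3) and 13 give $Z_b\ge c_1nb/2-O(B)$, and hence $\hat Z_b\ge c_1nb/4$. Thus some $r\ge\theta/4$ is returned, and $r\le C_2\theta$ by part 1. ∎

### A.2 Analysis of the filter

**Lemma 11.** In robust mode, for every input sequence and every $3k$-sparse unit vector $v$,
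$$\sum_{t\text{ accepted}}(v\cdot x_t)^2=O\Big(nb+\min\Big\{s\sqrt{nb\,\ell_d^5},\ d\ell_d^3\Big\}\Big).$$

*Proof.* Sums run over the accepted rounds, of which there are at most $4nb$. By the acceptance rule, $\sum x_t^\top H_t'x_t$ and $\sum x_t^\top H_t''x_t$ are each at most $4\kappa nb$.

We use the standard bound for follow-the-regularized-leader [Sha12, Theorem 2.11]. Suppose a regularizer $\Phi\ge0$ is $(1/\alpha)$-strongly convex in some norm, and each of $h$ linear gains has dual norm at most $G$. Then the regret against $H$ is at most $\Phi(H)+\alpha hG^2$.

Our regularizer is $(1/\alpha)$-strongly convex in $\ell_p$. The dual norm of $x_tx_t^\top$ is at most $(d^2)^{1/(2\ell_d)}R^2\le eR^2$. Since $vv^\top\in\mathcal M$,
$$\sum(v\cdot x_t)^2\le4\kappa nb+\frac{9k^2\ell_d}\alpha+4e^2\alpha nbR^4=O\Big(nb+s\sqrt{nb\,\ell_d^5}\Big).$$
Using any point of $\mathcal M$ within $\ell_1$-distance $1/R^2$ of the maximizer adds only $O(nb)$, so the convex program can be solved approximately.

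For the other bound, let $X_t=x_tx_t^\top/(dR^2)$. Its eigenvalues lie in $[0,1]$, so $e^{X_t}\preceq\mathrm{Id}+2X_t$. By the Golden–Thompson inequality, accepting $x_t$ multiplies $\operatorname{tr}\exp(\Sigma_t/(dR^2))$ by at most $1+2\langle H_t'',X_t\rangle$. This trace starts at $d$. Taking logarithms gives $\lambda_{\max}(\sum x_tx_t^\top)\le8\kappa nb+dR^2\log d$. ∎

### A.3 Analysis of REFINE

**Lemma 12.** If $n\theta\ge C_*B$, $\ r\in[\theta/4,C_2\theta]$ and $\bar\theta\ge c_2$, then REFINE returns $w^+$, and $\|w^+-u\|\le\rho\theta$.

*Proof.* Write $u=(u\cdot w)w+\sigma u_\perp$, where $u_\perp\perp w$ is a $2k$-sparse unit vector. Then $\sigma=\theta\bar\theta/2\ge c_2\theta/2$, so $b/\sigma\le c_1/16$. Also $nb\ge\beta C_*B/4$, so each $O(B)$ term below is at most $\zeta^2nb$. As in Lemma 10, the quota excludes no point.

Let $I_t=\mathbf 1\{|w\cdot\tilde x_t|\le b\}$. Let $G_c$ and $G_r$ be the sums of $y_tx_t$ over the accepted rounds that are unreplaced and replaced, respectively. Split $\hat G=\hat G_c+\hat G_r$ in the same way. In plain mode $G_r=\hat G_r=0$.

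Let $\mathcal N$ be a union of $\frac12$-nets of the unit spheres on all supports of size $\min\{3k,d\}$. Then $\log|\mathcal N|=O(m)$, and $\|z\|_{(3k)}\le2\max_{v\in\mathcal N}v\cdot z$ for all $z$.

*Step 1: sampling error.* We claim that
$$\|\hat G_c-G_c\|_{(3k)}\le\zeta nb,\qquad\|\hat G_r-G_r\|_{(3k)}\le\zeta nb.\tag{A.3}$$
This is trivial if $q=1$, so assume $qnb=C_0m$. Let $\xi_t$ be the query coin. For $v\in\mathcal N$, consider the variable equal to $(\xi_t-q)y_t(v\cdot x_t)$ on accepted unreplaced rounds, and zero otherwise. It is a martingale difference, because the coin is tossed after the adversary moves. For $i\ge2$, its $i$th absolute moment given the earlier rounds is at most $q\,i!\,C_1^{i+1}b$. Lemma 13 with $K=C_1$, $\mu=C_1qnb$, $\omega=\zeta/(4C_1^2)$ and $a=O(m)$ gives the first claim for large $C_0$.

For the second, apply Lemma 13 to each coordinate of $q(\hat G_r-G_r)$, revealing each example before its coin. Take $K=R$, $\mu=4qnb$, $\omega=\zeta/(8R\sqrt{3k})$ and $a=O(\ell_d+\ell)$. For large $C_0$ we have $C_0m\ge96kR^2a/\zeta^2$, and then $\|\hat G_r-G_r\|_\infty\le\zeta nb/\sqrt{3k}$.

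*Step 2: replaced points.* We have $N\le B\le nb$ and $\Gamma(N)\le B$. Cauchy–Schwarz and Lemma 11 give
$$\|G_r\|_{(3k)}^2=O\Big(Nnb+\min\Big\{Ns\sqrt{nb\,\ell_d^5},\ Nd\ell_d^3\Big\}\Big)=O(B)\,nb\le(\zeta nb)^2.\tag{A.4}$$

*Step 3: the norm.* Lemmas 4(1) and 13 give $\sum_tI_t|v\cdot\tilde x_t|\le2C_1^2nb+O(m)$ for all $v\in\mathcal N$. So $\|G_c\|_{(3k)}\le(4C_1^2+\zeta)nb$, whatever the labels are. With (A.3) and (A.4),
$$\|\hat G\|_{(3k)}\le C_3nb.\tag{A.5}$$

*Step 4: the correlation.* In the band, $u\cdot x$ and $u_\perp\cdot x$ have the same sign whenever $|u_\perp\cdot x|>b/\sigma$. Hence $\operatorname{sign}(u\cdot x)(u_\perp\cdot x)\ge|u_\perp\cdot x|-2b/\sigma$ there. By Lemma 4, the variable $Y_t=I_t\operatorname{sign}(u\cdot\tilde x_t)(u_\perp\cdot\tilde x_t)$ has conditional mean at least $c_1b-4b^2/\sigma\ge\frac34c_1b$. For large $\tau$, the conditional mean of $I_t(|u_\perp\cdot\tilde x_t|-\tau)_+$ is at most $C_1^2e^{-\tau/C_1}b\le\zeta b$. Lemma 13 gives
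$$\sum_tY_t\ge(\tfrac34c_1-2\zeta)nb,\qquad\sum_tI_t(|u_\perp\cdot\tilde x_t|-\tau)_+\le3\zeta nb.$$

The matrix $H_t'+H_t''$ is positive semidefinite, has trace at most $2$, and is fixed before $\tilde x_t$ is drawn. By Lemma 4(1) and Markov's inequality, the conditional probability that $\tilde x_t$ lies in the band and fails the filter is at most
$$C_1bd\,e^{-R/C_1}+4C_1^3b/\kappa\le\zeta b/\tau$$
for large $\kappa$. Let $F$ consist of the bad rounds and, in robust mode, the rounds where this happens. By Lemma 13, $\tau|F|\le2\zeta nb+O(B)\le3\zeta nb$.

A round outside $F$ contributes exactly $Y_t$ to $G_c\cdot u_\perp$. Therefore
$$G_c\cdot u_\perp\ge\sum_tY_t-2\sum_{t\in F}I_t|u_\perp\cdot\tilde x_t|\ge\sum_tY_t-2(\tau|F|+3\zeta nb)\ge(\tfrac34c_1-14\zeta)nb.$$
With (A.3) and (A.4), this gives $\hat G\cdot u_\perp\ge c_1nb/2$. Since $g\perp w$,
$$g\cdot(u-w)=\sigma\,\hat G\cdot u_\perp/(nb)\ge c_1c_2\theta/4.\tag{A.6}$$

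*Step 5: the update.* Let $z'=\mathcal H_k(w+\lambda rg)$. Let $S$ be the union of the supports of $w$, $u$ and $z'$, and put $z=w+\lambda rg_S$. The vector $g_S$ is the projection of $\hat G_S/(nb)$ orthogonally to $w$, so $\|g_S\|\le C_3$ by (A.5). By (A.6) and the choice of $\lambda$,
$$\|z-u\|^2\le\theta^2-\tfrac12\lambda c_1c_2r\theta+\lambda^2r^2C_3^2\le\theta^2-\tfrac14\lambda c_1c_2r\theta\le(1-4c_3)\theta^2.$$
The vector $z'$ keeps $k$ largest entries of $z$, and equals $z$ if $k=d$. By Lemma 14,
$$\|z'-u\|\le(1+c_3)(1-2c_3)\theta\le\rho\theta.$$
Since $w$ is $k$-sparse, $\|z'\|\ge\|z_{\operatorname{supp}(w)}\|\ge z\cdot w=1$. So normalizing $z'$ projects it onto the unit ball, which cannot increase its distance to $u$. Finally $\|w^+-w\|\le2\theta\le8r$, so $w^+$ is returned. ∎

### A.4 Proof of Proposition 9

If $n\theta\ge C_*B$, Lemmas 10(2) and 12 show that the new distance is at most $\rho\theta$.

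Suppose $n\theta<C_*B$. The iterate moves by at most $8r$ if a scale $r$ is returned, by $2$ on *flip*, and not at all on *stay*. By Lemma 10(1), the movement is $O(B/n)$ in each case. So the new distance is $O(B/n)$.

A mistake in a round that is not bad requires $\tilde x_t\in\mathrm{DIS}(\mathcal P_s(w),u)$. By Lemmas 4(3) and 14, this has conditional probability at most $4C_1\theta$. By Lemma 13, it happens $O(n\theta+A)$ times. ∎

## B Proof of Theorem 7

Symbols introduced in Appendices B and C are local to them.

**Construction.** Let $x=(x_1,z)$ be standard Gaussian. Let $v\in\mathbb R^{d-1}$ have entries $1/\sqrt{s-1}$ on a uniformly random set of size $s-1$, and zeros elsewhere. Put $g=v\cdot z$ and $\theta=C\epsilon\le1$, and let $u$ be proportional to $(1,\theta v)$. The constants $C,K\ge1$ are chosen large, in this order.

In the strip $|x_1|\le K\theta$, set $y=\operatorname{sign}(x_1+\theta g)$. Outside it, set $y=\operatorname{sign}(x_1)$. The error of $u$ is at most $\theta\,\mathbb E(|g|-K)_+\le c_0\epsilon/2$.

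Let $\mu=\mathbb E[g\mid x_1,y]$ and $\xi=\eta/(K\theta)\le1$. In the strip, the adversary replaces $z$ by $z-(\mu/\xi)v$ with probability $\xi$. The total replacement probability is at most $\eta$. Call the resulting law $P_v$. Under $Q$, the pair $(x_1,y)$ has the same law and $z$ is an independent standard Gaussian.

**Part 1.** Under $Q$, both labels have conditional probability at least $0.15$ when $|x_1|\le\theta$. So every classifier has error at least $4\epsilon$ if $C$ is large. Under $P_v$, a successful learner has error at most $2\epsilon$. Estimating its error on $O(1/\epsilon)$ fresh examples separates the two cases.

**Part 2.** Let $h_j$ be the orthonormal Hermite polynomials, and let $a_j=\mathbb E_{P_v}[h_j(v\cdot z)\mid x_1,y]$. By construction $a_1=0$. Outside the strip, $a_j=0$ for all $j\ge1$.

Inside the strip, the conditional density of $g$ before replacement is at most a constant times the Gaussian density. So $\mu$ and all $\mathbb E[h_i(g)\mid x_1,y]$ are bounded by one constant. The identity
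$$h_j(g+\omega)=\sum_{i=0}^j\Big(\tbinom ji/i!\Big)^{1/2}\omega^ih_{j-i}(g)$$
then gives $|a_j|\le\xi(C'/\xi)^j$ for $j\ge1$. Hence $\lambda_j:=\mathbb Ea_j^2$ satisfies $\lambda_0=1$, $\lambda_1=0$, and $\lambda_j\le K\theta\xi^2(C'/\xi)^{2j}$ for $j\ge2$.

The component of $z$ orthogonal to $v$ remains an independent Gaussian. So the multivariate Hermite polynomial $h_\alpha(z)$ has conditional mean $a_{|\alpha|}\sqrt{|\alpha|!/\alpha!}\,v^\alpha$. Expand $f$ in these polynomials and apply Cauchy–Schwarz. With $v'$ an independent copy of $v$,
$$\big(\mathbb E_v\mathbb E_{P_v^T}f-\mathbb E_{Q^T}f\big)^2\le\operatorname{Var}_{Q^T}f\cdot\sum_{i=2}^\Delta\mathbb E(v\cdot v')^i\sum_{j_1+\dots+j_T=i}\ \prod_t\lambda_{j_t}.$$

The overlap of the two supports has $r$th factorial moment at most $((s-1)^2/(d-1))^r\le1$. Its $i$th moment is therefore at most the Bell number, which is at most $i^i$. So $\mathbb E(v\cdot v')^i\le(2i/s)^i$.

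A nonzero product has $r\le i/2$ nonzero indices, and there are at most $T^r2^i$ such products for each $r$. The $i$th summand is thus at most
$$\Big(\frac{4iC'^2}{s\xi^2}\Big)^i\sum_{1\le r\le i/2}(TK\theta\xi^2)^r\le\Big(\frac{C''\Delta}s\max\Big\{\frac1{\xi^2},\frac{\sqrt{T\theta}}\xi\Big\}\Big)^i.$$
Since $\xi=\Theta(\eta/\epsilon)$ and $\theta=\Theta(\epsilon)$, the hypotheses make the base at most $1/20$ for small $c$. The sum over $i\ge2$ is then below $1/100$. ∎

## C Proof of Theorem 8

Run Algorithm 1 in plain mode with $\delta=1/T$. We correct its predictions by polynomial regression at every scale at once. Each scale uses the Prod update of [CMS07], and the corrections are added, as in [Cut19]. Let $\gamma_1=\gamma/C$ for a large absolute constant $C$. Let $\operatorname{clip}$ denote projection onto $[-1,1]$.

**A polynomial.** There is a polynomial $p$, depending only on $\gamma$, with
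$$|p(z)-\operatorname{clip}(z/\gamma_1^2)|\le\gamma_1^2e^{|z|/C_1}\quad\text{for all }z\in\mathbb R.\tag{C.1}$$
This follows from the classical density of the functions $p(z)e^{-|z|/C_1}$ in $C_0(\mathbb R)$. Indeed, suppose a finite signed measure $\mu$ annihilates them all. The Fourier transform of $e^{-|z|/C_1}\mu$ is analytic in a strip and has all derivatives zero at the origin. So $\mu=0$, and Hahn–Banach gives density.

Let $K_0=\deg p$ and $W=1+\|p\|_1(1+R'\sqrt{2s})^{K_0}$, where $\|p\|_1$ is the sum of the absolute coefficients.

**The learner.** Consider a phase with $n=n_j$ and $v=\mathcal P_s(w_j)$. For each power of two $b\in[1/n,4/\gamma_1]$, define features $\phi_b(x)\in[-1,1]^P$. They vanish unless $|v\cdot x|\le b$ and $\|x\|_\infty\le R'$. Otherwise they list $\operatorname{sign}(v\cdot x)$, all monomials of degree at most $K_0$ in $v\cdot x/b$ and the coordinates of $x/R'$, and the negatives of all these. Put
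$$\alpha=\frac{\gamma_1^2}W,\quad\Lambda=\log\frac{WP(1+4n/\gamma_1)}\alpha,\quad m'=\frac{W^2\Lambda}{\gamma_1^4},\quad q_b=\min\Big\{1,\frac{m'}{nb}\Big\}.$$

At the start of the phase, every entry of the weight vector $a_b$ is set to $a_b^0=\alpha q_b/P$. In round $t$, let
$$f_t=\operatorname{sign}(v\cdot x_t)+\sum_ba_{t,b}\cdot\phi_b(x_t),$$
and predict $+1$ with probability $(1+\operatorname{clip}f_t)/2$. The probability of a mistake is at most $\frac12|f_t-y_t|$. This is convex in the weights, with subgradient $g_{t,b}=\frac12\operatorname{sign}(f_t-y_t)\phi_b(x_t)$.

For each $b$ with $|v\cdot x_t|\le b$, independently with probability $q_b$, query $y_t$ and set $\hat g_{t,b}=g_{t,b}$. In all other cases set $\hat g_{t,b}=0$. Then multiply $a_{t,b}$ entrywise by $1-\alpha\hat g_{t,b}$.

**Regret.** Consider one coordinate, with initial weight $a^0$ and final weight $a^{\rm end}$. Then
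$$\alpha\sum_t\hat g_ta_t=a^0-a^{\rm end},\qquad\log\frac{a^{\rm end}}{a^0}\ge-\alpha\sum_t\hat g_t-\alpha^2\sum_t\hat g_t^2.$$
For $a^*\in[0,W]$ we have $a^*\log(a^{\rm end}/a^0)-a^{\rm end}\le a^*\log(a^*/a^0)\le a^*\Lambda$. Therefore
$$\sum_t\hat g_t(a_t-a^*)\le a^0/\alpha+a^*\Big(\Lambda/\alpha+\alpha\sum_t\hat g_t^2\Big).$$
Sum over coordinates, divide by $q_b$, and take expectations given the start of the phase. Scale $b$ makes at most $4nbq_b$ queries in expectation. For any $a_b^*\ge0$ fixed at the start of the phase with $\|a_b^*\|_1\le W$, we get
$$\mathbb E\sum_tg_{t,b}\cdot(a_{t,b}-a_b^*)\le1+\mathbf 1\{a_b^*\ne0\}\,\gamma_1^2(m'+5nb).\tag{C.2}$$

**The comparator.** Let $\theta=\|v-u\|$, and let $b$ be the smallest available scale with $b\ge\theta/\gamma_1$. Then $b\le2\theta/\gamma_1+2/n$. Use zero weights at all other scales. At scale $b$, use the weights that represent $p(u\cdot x/b)-\operatorname{sign}(v\cdot x)$. Their $\ell_1$-norm is at most $W$, because $u\cdot x/b=v\cdot x/b+(u-v)\cdot x/b$ and $\|u-v\|_1\le\sqrt{2s}\,b$.

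The resulting predictor $f^*$ equals $p(u\cdot x/b)$ where the features are active, and $\operatorname{sign}(v\cdot x)$ elsewhere. The quantity $\mathbb E|f^*(x_t)-\operatorname{sign}(u\cdot x_t)|$ has three contributions:

- Points with $\|x_t\|_\infty>R'$ contribute $O(1/T)$.
- Points outside the band contribute $O(\theta^2/b)=O(\gamma_1\theta)$, by Lemma 4(4).
- In the band, $|u\cdot x|/b\le1+|(u-v)\cdot x|/b$ and $\theta\le b$. By Lemma 4(1), the error in (C.1) contributes $O(\gamma_1^2b)$. So does the region $|u\cdot x|\le\gamma_1^2b$, where the clipped function differs from the sign.

Combine these bounds with convexity and (C.2). The expected number of mistakes in the phase is at most
$$\mathbb EL^{(j)}+O\big(\gamma_1n\theta+m'+\log(n/\gamma_1)\big),$$
where the hidden constant is absolute.

**Summing over phases.** We have $\theta\le4\theta_j$. By (4.1), $\sum_jn_j\theta_j=O(L_T(u)+Jm)$ with probability $1-1/T$, and this sum is always $O(T+m)$. So its expectation is $O(\mathbb EL_T(u)+Jm)$. Taking $C$ large gives the factor $1+\gamma$.

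There are $O(J)$ phases with $O_\gamma(\log(dT))$ scales each, and each scale makes at most $4m'$ queries in expectation. Finally $m'=O_\gamma((s\log(dT))^{2K_0+1})$ and $P=O_\gamma(d^{K_0})$. All claims follow with $K=2K_0+3$. ∎

## D Useful Lemmas

*Proof of Lemma 4.* We use three facts from [LV07, Section 5]. Marginals of isotropic log-concave laws are isotropic log-concave. On the line, the density is at most $1$. In the plane, the density $f$ is at most an absolute constant, and it is at least an absolute constant $c>0$ on the disc of radius $1/9$.

The convex set $\{f\ge c/2\}$ contains this disc and has area at most $2/c$, so its radius is bounded by an absolute constant. Log-concavity along rays then gives $f(z)\le C'e^{-\|z\|/C'}$.

The bound $\mathbb EI\le2b$ is immediate. The rest of part 1 follows by integrating the bound on $f$ over a plane containing $w$ and $v$, or over a strip in that plane. For part 2, integrate $c|v\cdot z|$ over the rectangle $|w\cdot z|\le b/20$, $|v\cdot z|\le1/20$.

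In a plane containing $w$ and $u$, the set $\mathrm{DIS}(w,u)$ is a double wedge with angle in $[\theta,\pi\theta/2]$. Polar integration gives $\int_{\mathrm{DIS}}(1+\|z\|)f=O(\theta)$. The wedge contains a sector of radius $1/9$ and angle $\min\{b,\theta\}$ adjacent to the line $w\cdot z=0$, and this sector lies in the band. That proves part 3. On the wedge we have $|w\cdot z|\le\theta\|z\|$, so $1-I\le\theta\|z\|/b$. That proves part 4. ∎

**Lemma 13 (Bernstein's inequality).** Let $(X_t)$ be a finite sequence adapted to $(\mathcal G_t)$. Suppose $\mathbb E[|X_t|^i\mid\mathcal G_{t-1}]\le i!\,K^i\mu_t$ for all $i\ge2$, where $\mu_t$ is predictable and $\sum_t\mu_t\le\mu$ surely. Then for $\omega\in(0,1]$ and $a>0$, with probability at least $1-2e^{-a}$,
$$\Big|\sum_t\big(X_t-\mathbb E[X_t\mid\mathcal G_{t-1}]\big)\Big|\le K(\omega\mu+2a/\omega).$$

*Proof.* For $z=\pm\omega/(2K)$, expanding the exponential gives
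$$\mathbb E[e^{zX_t}\mid\mathcal G_{t-1}]\le\exp\big(z\,\mathbb E[X_t\mid\mathcal G_{t-1}]+2z^2K^2\mu_t\big).$$
Apply Markov's inequality to the resulting supermartingale. ∎

**Lemma 14 (Hard thresholding; see [SL18] for a sharp form).** Let $u\in\mathcal C$. For $s<k\le d$ and any $z$,
$$\|\mathcal H_k(z)-u\|\le\big(1+\sqrt{s/(k-s)}\big)\|z-u\|.$$
For any unit vector $w$, $\ \|\mathcal P_s(w)-u\|\le4\|w-u\|$.

*Proof.* Let $S$ index the kept entries and let $U=\operatorname{supp}(u)$. Then $\mathcal H_k(z)-u=(z-u)_{S\cup U}-z_{U\setminus S}$. Entries of $z$ in $U\setminus S$ are no larger in magnitude than those in $S\setminus U$. Hence
$$\|z_{U\setminus S}\|^2\le\frac s{k-s}\|z_{S\setminus U}\|^2\le\frac s{k-s}\|z-u\|^2,$$
which proves the first claim. For the second, $\|\mathcal H_s(w)-w\|\le\|u-w\|$, so $\|\mathcal H_s(w)-u\|\le2\|w-u\|$. Normalization at most doubles the distance to a unit vector. ∎
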